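# THE OPTIMAL RATE OF REGRESSION ESTIMATION WHEN PAST AND FUTURE STAY CORRELATED

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(X_i,Y_i)$ be a stationary sequence whose past and future have maximal correlation at most $\rho\in(0,1)$ at some fixed lag. No decay of the dependence is assumed. Suppose that $X_i$ has a density bounded below on $[0,1]^d$, that the regression function is Hölder of order $s$, and that the errors have mean zero and bounded variance given the present and past covariates. We show that the minimax $L_1$ error is $n^{-r+o(1)}$, where

$$\frac1r=\frac2\gamma+\frac d{s\kappa},\qquad \cos\frac{\pi\gamma}2=\rho=\frac{\Gamma(1-\kappa/2)^2}{\Gamma(1-\kappa)} .$$

The upper bound uses an estimate tuned to $\rho$, $s$ and the lag. The number $\kappa$ is the exact exponent in a new inequality for hitting probabilities. For every $\rho>0$, the worst-case error of the Hilbert kernel estimate over the same class stays bounded away from zero.

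**Keywords and phrases.** Regression function estimation, minimax rate, maximal correlation, long-range dependence, hitting time, Hilbert's inequality.

**2020 Mathematics Subject Classifications:** Primary 62G08. Secondary 60G10, 62M10.

## 1. Introduction.

Let $Z_i=(X_i,Y_i)$, $i\in\mathbb Z$, be a stationary sequence in $[0,1]^d\times\mathbb R$, and let $\mu$ be the law of $X_0$. An estimate $m_n$ of $m(x)=\mathbf E\{Y_0|X_0=x\}$ is computed from $Z_1,\dots,Z_n$, and its error is $J_n=\int|m_n-m|\,d\mu$. For independent data and functions of smoothness $s$, the best possible order of $J_n$ is $n^{-s/(2s+d)}$ (Stone, 1982).

Devroye, Györfi and Krzyżak (1998) found that mere consistency needs no smoothing parameter. Their *Hilbert estimate*

$$m_n^H(x)=\frac{\sum_{i=1}^nY_i\|x-X_i\|^{-d}}{\sum_{i=1}^n\|x-X_i\|^{-d}}$$

is weakly consistent for independent data when $X_0$ has a density and $Y_0$ is bounded. See Belkin, Rakhlin and Tsybakov (2019) and Barzilai, Kornowski and Shamir (2025) for later work on singular kernels. The estimate lets the sample find the scale. This works because $n$ independent observations reach sets of probability $1/n$, and because averaging $k$ of them divides the variance by $k$. We determine what remains of these two facts under persistent dependence, and what any estimate can then achieve.

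Ergodicity alone does not permit consistent estimation (Nobel, 1999). The usual remedy is a mixing coefficient that tends to zero at a prescribed speed, as in Bradley (1983), Györfi, Härdle, Sarda and Vieu (1989) and Steinwart, Hush and Scovel (2009). Recent rate results under mixing conditions include Deb and Mukherjee (2024), Ziemann, Tu, Pappas and Matni (2024) and, for nearest neighbor distances, Gao, Hou and Lin (2026). Optimal rates are also known when the errors have long memory and the design is either a grid (Hall and Hart, 1990) or an independent sample (Yang, 2001).

We let both the design and the errors be dependent, and we ask for no decay at all. Let $\rho(q)$ be the supremum of the correlation between a square integrable function of $(Z_i)_{i\le0}$ and one of $(Z_i)_{i\ge q}$. Fix $\rho\in(0,1)$, an integer $q\ge1$ and $s>0$. The class $\mathcal D$ consists of the stationary sequences with the following properties.

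(A) $\rho(q)\le\rho$.

(B) $X_0$ has a density that is at least $1/2$ on $[0,1]^d$.

(C) $\mathbf E\{Y_0|X_0,X_{-1},\dots\}=m(X_0)$ and $\mathbf E\{(Y_0-m(X_0))^2|X_0,X_{-1},\dots\}\le1$.

(D) With $k=\lceil s\rceil-1$, the partial derivatives of $m$ of orders $0,\dots,k$ are bounded by one, and those of order $k$ are Hölder with exponent $s-k$ and constant one.

Condition (C) allows the errors to be correlated with each other and to influence later covariates. Define $\gamma,\kappa\in(0,1)$ and $r$ by

$$\cos\frac{\pi\gamma}2=\rho,\qquad \frac{\Gamma(1-\kappa/2)^2}{\Gamma(1-\kappa)}=\rho,\qquad \frac1r=\frac2\gamma+\frac d{s\kappa}. \tag{1}$$

By Euler's product formulas, the first two equations read

$$\rho=\prod_{j\ge1}\Big(1-\frac{\gamma^2}{(2j-1)^2}\Big)=\prod_{j\ge1}\Big(1-\frac{\kappa^2}{(2j-\kappa)^2}\Big).$$

So $\gamma$ and $\kappa$ are unique, they decrease continuously from $1$ to $0$ as $\rho$ goes from $0$ to $1$, and $\gamma<\kappa$. For $\rho=1/2$ we get $\gamma=2/3$ and $\kappa\approx0.79$.

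**THEOREM.** *Let $0<\rho<1$, $q\ge1$, $s>0$ and $\delta>0$. There are positive constants $c$ and $C$, not depending on $n$, such that:*

*(i) Some estimate, depending on $\rho,q,s,\delta$, satisfies $\mathbf E(m_n(x)-m(x))^2\le Cn^{-2r+2\delta}$ for all $x\in[0,1]^d$ and all sequences in $\mathcal D$. In particular, $\sup_{\mathcal D}\mathbf EJ_n=O(n^{-r+\delta})$.*

*(ii) For all large $n$, every estimate has $\sup_{\mathcal D}\mathbf EJ_n\ge cn^{-r-\delta}$. This remains true if $X_0$ is required to be uniform and each error $Y_i-m(X_i)$ to be standard normal given all covariates.*

*(iii) For every stationary sequence $(Z_i)$ on any measurable space that satisfies (A), every measurable set $A$ and every $n\ge1$,*

$$\mathbf P\{Z_i\in A\text{ for some }1\le i\le n\}\ge c\,\min\big(1,\ n^\kappa\,\mathbf P\{Z_0\in A\}\big).$$

*Here $c$ depends only on $\rho$ and $q$, and no exponent larger than $\kappa$ has this property.*

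*(iv) For all large $n$, the Hilbert estimate has $\sup_{\mathcal D}\mathbf EJ_n\ge c$. This remains true if $X_0$ is required to be uniform and $Y_0$ to be a symmetric sign independent of $X_0$.*

A dependent sample thus has two different effective sizes. It is worth $n^\kappa$ observations for reaching a small set, and $n^\gamma$ observations for averaging noise. Stone's exponent is recovered as $\rho\to0$. Formally setting $\kappa=d=1$ gives the exponent of Hall and Hart for errors whose covariances decay like $j^{-\gamma}$.

The number $\gamma$ comes from the work of Helson and Szegő (1960). Their theory alone leads to the exponent $\gamma s/(2s+d)$, which is strictly smaller than $r$ (see Section 7). We are not aware of an earlier appearance of $\kappa$ in this role, or of an earlier determination of the minimax exponent under (A).

Below, $c$ and $C$ are positive constants that may change from line to line, and $\asymp$ means equality up to such factors. "Maximal correlation" without a lag refers to $\rho(1)$. For $t>0$ we write

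$$\beta_t(u)=\frac{\Gamma(u+t)}{\Gamma(t)\,u!},\qquad u=0,1,\dots,$$

for the coefficients of $(1-z)^{-t}$. Then $\beta_t*\beta_{t'}=\beta_{t+t'}$ and $\beta_t(u)\asymp(u+1)^{t-1}$.

## 2. Proof of the inequality in part (iii) of the Theorem.

By keeping every $q$-th observation, we may assume that $q=1$. Put $a=1-\kappa$ and $b=(1+a)/2$, so that $\rho=\Gamma(b)^2/\Gamma(a)$. Since $\Gamma$ is log-convex,

$$\rho\,\beta_b(u)^2=\frac{\Gamma(u+b)^2}{\Gamma(a)\,u!^2}\le\frac{\Gamma(u+a)\Gamma(u+1)}{\Gamma(a)\,u!^2}=\beta_a(u).$$

At $u=0$ the two sides are $\rho$ and $1$. Summation gives

$$\rho\sum_{u\le t}\beta_b(u)^2\le\beta_{1+a}(t)-(1-\rho). \tag{2}$$

Let $p=\mathbf P\{Z_0\in A\}>0$, let $Q(n)$ be the probability to be bounded, and set

$$G(t)=\mathbf P\{Z_0\in A,\ Z_1\notin A,\dots,Z_t\notin A\},\qquad g(t)=G(t)-G(t+1)\ge0 .$$

Splitting according to the last visit to $A$, as in Kac (1947), we have $Q(n)=\sum_{t<n}G(t)$. In particular $G(t)\to0$ and $\sum_tg(t)=p$. Define

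$$U=\inf\{u\ge0:Z_{-u}\in A\},\qquad V=\inf\{v\ge0:Z_{v+1}\in A\}.$$

By stationarity,

$$\mathbf P\{U=u\}=\mathbf P\{V=u\}=G(u),\qquad\mathbf P\{U=u,V=v\}=g(u+v).$$

Fix $k\ge1$. Let $f(u)=\beta_b(u)$ for $u<k$, let $f(u)=0$ for $k\le u\le\infty$, and put $S=\mathbf Ef(U)$. As $U$ belongs to the past and $V$ to the future, (A) gives

$$\mathbf Ef(U)f(V)-\rho\,\mathbf Ef(U)^2\le(1-\rho)S^2 .$$

The left side equals $\sum_tg(t)\Delta(t)$, where

$$\Delta(t)=(f*f)(t)-\rho\sum_{u\le t}f(u)^2 .$$

For $t<k$ we have $(f*f)(t)=\beta_{1+a}(t)$, so $\Delta(t)\ge1-\rho$ by (2). For $t\ge k$, (2) gives $\Delta(t)\ge1-\rho-\beta_{1+a}(k-1)$. Therefore

$$\beta_{1+a}(k-1)\,G(k)\ge(1-\rho)(p-S^2).$$

Since $Q(k)\ge kG(k)$, we obtain

$$Q(k)\ge c\,k^\kappa(p-S^2). \tag{3}$$

Suppose for the moment that $Q(j)\le pj^\kappa$ for all $j\le k$. Then $G(u)\le Q(u+1)/(u+1)\le p(u+1)^{-a}$ for $u<k$. As $b-a=\kappa/2$, it follows that $S^2\le C_1p^2k^\kappa$, with $C_1$ depending only on $\rho$. By (3),

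$$Q(k)\ge c\,pk^\kappa\quad\text{if } C_1pk^\kappa\le\tfrac12\ \text{ and }\ Q(j)\le pj^\kappa\text{ for all }j\le k. \tag{4}$$

To treat the general case, choose $\ell\in\{1,\dots,n\}$ so as to maximize $Q(\ell)/\ell^\kappa$. The consecutive blocks of length $\ell$ form a stationary sequence with maximal correlation at most $\rho$. A block contains a visit to $A$ with probability $p'=Q(\ell)\ge p\ell^\kappa$. By the choice of $\ell$, we have $Q(j\ell)\le p'j^\kappa$ for all $j\le K=\lfloor n/\ell\rfloor$.

If $C_1p'>1/2$, then $Q(n)\ge p'>1/(2C_1)$. Otherwise, let $k$ be the largest integer not exceeding $K$ with $C_1p'k^\kappa\le1/2$. Applying (4) to the blocks gives $Q(n)\ge cp'k^\kappa$. If $k=K$, this is at least $cp(n/2)^\kappa$. If $k<K$, then $C_1p'(2k)^\kappa>1/2$, so $Q(n)$ is bounded below by a constant. $\square$

## 3. Proof of part (i) of the Theorem.

We may again take $q=1$, because (C) is preserved when observations are skipped. The following lemma is a quantitative form of a consequence of the Helson–Szegő theorem. We give a direct proof.

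**LEMMA 1.** *Let $(\zeta_j)$ be a real stationary sequence with mean zero, finite variance and maximal correlation at most $\rho$. If $0<t<\gamma$, then*

$$\mathbf E(\zeta_1+\dots+\zeta_K)^2\le CK^{2-t}\,\mathbf E\zeta_1^2,$$

*where $C$ depends only on $\rho$ and $t$.*

PROOF. Let $\sigma$ be the spectral measure on the unit circle. For $0<\lambda<1$, expand $\phi(z)=(1-\lambda z)^{-t/2}=\sum_{j\ge0}\phi_jz^j$. The variables $\sum\phi_j\zeta_{-j}$ and $\sum\phi_j\zeta_{j+1}$ both have variance $\int|\phi|^2d\sigma$, and their covariance is $\int z\phi^2d\sigma$.

On the circle, $|\arg\phi^2|\le\pi t/2$. Also $|1-z|\le2|1-\lambda z|$, so that $|(z-1)\phi^2|\le4$. Hence

$$\cos\frac{\pi t}2\int|\phi|^2d\sigma-4\,\mathbf E\zeta_1^2\le\rho\int|\phi|^2d\sigma .$$

Since $\cos(\pi t/2)>\rho$, letting $\lambda\uparrow1$ and using Fatou's lemma gives $\int|1-z|^{-t}d\sigma\le C\,\mathbf E\zeta_1^2$. It remains to note that $|\sum_{j<K}z^j|^2\le K^{2-t}(2/|1-z|)^t$. $\square$

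**The estimate.** Let $D$ be the dimension of the space of polynomials of degree at most $\lceil s\rceil-1$. Fix $D$ interior points of $[0,1]^d$ whose values determine such a polynomial. Surround them by cubes $B_1,\dots,B_D\subset[0,1]^d$ of a common side length. All norms on the polynomial space are equivalent. So, if the side is small enough,

$$\sup_{[0,1]^d}|P|\le C\max_{l\le D}\Big|\int P\,d\nu_l\Big| \tag{5}$$

for all such polynomials $P$ and all probability measures $\nu_l$ on $B_l$. In particular, the $D$ integrals can be prescribed freely and determine $P$.

Partition $[0,1]^d$ into cubic cells of side $h$, and place scaled copies of $B_1,\dots,B_D$ in each cell. Cut the data into $K=\lfloor n/\ell\rfloor$ blocks of length $\ell$. For each small cube, *retain from each block only the first observation whose covariate falls in that cube*. Observations are also selected by waiting times, for a different purpose, in Morvai, Yakowitz and Györfi (1996).

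If one of the $D$ small cubes of a cell has no retained observation, set $m_n=0$ on that cell. Otherwise, let $P$ be the polynomial for which, in each small cube, the retained residuals $Y_i-P(X_i)$ sum to zero. On the cell, $m_n$ is $P$ truncated to $[-1,1]$.

**The error.** Fix a small cube. Let $I_j$ be the indicator that block $j$ visits it, and put $Q=\mathbf EI_j$. Let $\zeta_j$ be the error $Y_i-m(X_i)$ of the observation retained from block $j$, with $\zeta_j=0$ if $I_j=0$.

Whether observation $i$ is retained depends only on the covariates up to time $i$. So (C) gives $\mathbf E\zeta_j=0$ and $\mathbf E\zeta_j^2\le Q$. Lemma 1 applies to both $(\zeta_j)$ and $(I_j-Q)$. For the event $E=[\sum_jI_j\ge KQ/2]$, it yields

$$\mathbf P\{E^c\}\le\frac C{QK^t},\qquad\mathbf E\Big\{\Big(\frac{\sum_j\zeta_j}{\sum_jI_j}\Big)^2I_E\Big\}\le\frac C{QK^t}.$$

By (D), $m$ differs on the cell by at most $Ch^s$ from a Taylor polynomial $P_0$. Suppose that $E$ holds for all $D$ small cubes. Apply (5), after scaling, to $P-P_0$ and the empirical measures of the retained covariates. This bounds $|P-m|$ on the cell by $Ch^s$ plus a constant times the largest of the $D$ ratios $|\sum\zeta_j|/\sum I_j$. In all cases $|m_n-m|\le2$. Thus, if $Q_{\min}$ is the smallest $Q$ over the small cubes,

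$$\mathbf E(m_n(x)-m(x))^2\le C\Big(h^{2s}+\frac1{Q_{\min}K^t}\Big). \tag{6}$$

By (B), every small cube has probability at least $ch^d$. Take $\ell=\lceil h^{-d/\kappa}\rceil$. Then $Q_{\min}\ge c$ by Section 2. Define $r_t$ by $1/r_t=2/t+d/(s\kappa)$, and take $h=1/\lceil n^{r_t/s}\rceil$. For large $n$ we have $K\asymp n^{2r_t/t}$, so the right side of (6) is $O(n^{-2r_t})$. Finally, $r_t\to r$ as $t\uparrow\gamma$. $\square$

## 4. Clustered visits.

All our lower bounds use one construction. Fix $\rho'\in(0,\rho)$, and let $\gamma',\kappa',r'$ correspond to $\rho'$ as in (1). From now on, $a=1-\kappa'$ and $b=(1+a)/2$. Put

$$G_0(t)=\beta_{1-a}(t),\qquad g_0(t)=G_0(t)-G_0(t+1).$$

Up to a shift, these are the tail and the weights of the distribution of Sibuya (1979). They satisfy a version of Hilbert's inequality, which we prove by Schur's method (see Hardy, Littlewood and Pólya, 1952, chapter 9).

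**LEMMA 2.** *For nonnegative sequences $(x_u)$ and $(y_v)$,*

$$\sum_{u,v\ge0}g_0(u+v)\,x_uy_v\le\frac{\rho'}2\sum_{u\ge0}G_0(u)(x_u^2+y_u^2).$$

PROOF. The beta integral shows that

$$\Gamma(a)\Gamma(1-a)\,g_0(t)=\int_0^1z^{t-a}(1-z)^a\,dz .$$

As $\sum_v\beta_b(v)z^v=(1-z)^{-b}$ and $a-b+1=b$, we get

$$\sum_vg_0(u+v)\beta_b(v)=\frac{\Gamma(u+1-a)\,\Gamma(b)}{\Gamma(a)\Gamma(1-a)\Gamma(u+2-b)}=\rho'\,G_0(u)\beta_b(u)\,\frac{\Gamma(u+1)^2}{\Gamma(u+b)\Gamma(u+2-b)} .$$

The last fraction is at most one, by log-convexity. Now multiply the inequality

$$2x_uy_v\le x_u^2\,\frac{\beta_b(v)}{\beta_b(u)}+y_v^2\,\frac{\beta_b(u)}{\beta_b(v)}$$

by $g_0(u+v)$ and sum. $\square$

Let $M\ge1$ be an integer, let $0<\theta<\kappa'$, and put $\lambda=1-\theta/M$. Consider a stationary renewal process on $\mathbb Z$, whose points we call *visits*. Its gaps are independent and of two types:

- A gap is *short* and of length $t+1$ with probability $g_0(t)$, for $0\le t<M$.
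- A gap is *long* and of length $t+1$ with probability $G_0(M)(1-\lambda)\lambda^t$, for $t\ge0$.

The probability that a gap has length greater than $u$ is

$$\bar G(u)=(G_0(u)-G_0(M))_++G_0(M)\lambda^u .$$

Since $\lambda^M\ge1-\theta$,

$$(1-\theta)G_0(u)\le\bar G(u)\le G_0(u),\qquad u\le M. \tag{7}$$

The probability $p$ of a visit at a given time satisfies $1/p=\sum_u\bar G(u)$. Also $\sum_{u<M}G_0(u)=\beta_{1+\kappa'}(M-1)=MG_0(M)/\kappa'$. Hence

$$\frac{MG_0(M)}\theta\le\frac1p\le MG_0(M)\Big(\frac1\theta+\frac1{\kappa'}\Big),\qquad\text{so that } p\asymp M^{-\kappa'}. \tag{8}$$

The long gaps divide the visits into *clusters*. Number the clusters consecutively, giving the number $0$ to the one that contains the last visit at or before time $0$. Let $(W_l)$ be a stationary sequence of *marks*, independent of the renewal process. Set $\Xi_i=W_l$ if $i$ is a visit in cluster $l$, and let $\Xi_i$ be a blank symbol if $i$ is not a visit.

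A time shift renumbers the marks by an amount that is independent of the marks. Hence $(\Xi_i)$ is stationary.

**LEMMA 3.** *There is a $\theta>0$, depending only on $\rho$ and $\rho'$, with the following property. If $(W_l)$ has maximal correlation at most $\rho'$, then for every $M$, the sequence $(\Xi_i)$ has maximal correlation at most $\rho$.*

PROOF. Let $-U$ be the last visit at or before time $0$, and let $V+1$ be the next visit. Put $T=0$ if the gap between them is short, and $T=1$ if it is long. Then

$$\mathbf P\{U=u,V=v,T=0\}=p\,g_0(u+v)I_{u+v<M},$$

$$\mathbf P\{U=u,V=v,T=1\}=p\,G_0(M)(1-\lambda)\lambda^{u+v}.$$

Both $U$ and $V$ have weights $p\bar G(u)$. By (7) and (8), $\mathbf P\{U<M\}\le\theta/\kappa'$. Either of $U\ge M$ and $V\ge M$ forces $T=1$.

The past of $\Xi$ is a function of $U$, the earlier gaps and $W^-=(W_0,W_{-1},\dots)$. The future is a function of $V$, the later gaps and $W^+=(W_T,W_{T+1},\dots)$. The earlier and later gaps, with their types, are independent of each other and of $(U,V,T,W)$, so they can be averaged out. It is therefore enough to bound $\mathbf EFH$, where $F=F(U,W^-)$ and $H=H(V,W^+)$ have mean zero and variance one.

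Write $F_1=FI_{U<M}$ and $F_2=F-F_1$. Split $H$ in the same way according to $V$.

*Short gaps.* Put $x_u^2=\mathbf EF(u,W^-)^2$ and $y_v^2=\mathbf EH(v,W^+)^2$. Each of $W^-$ and $W^+$ is independent of $(U,V,T)$. By the Cauchy–Schwarz inequality, Lemma 2 and (7),

$$\mathbf E\{FH\,I_{T=0}\}\le p\sum_{u,v<M}g_0(u+v)x_uy_v\le\frac{\rho'}{1-\theta}\cdot\frac{\mathbf EF_1^2+\mathbf EH_1^2}2 .$$

*Long gaps.* Given $T=1$, the variables $U$, $V$ and $W$ are independent, and each of the events $[U<M]$ and $[V<M]$ has probability $1-\lambda^M\le\theta$. We may then average $F_1,F_2$ over $U$ and $H_1,H_2$ over $V$. Averaging multiplies the conditional $L_2$ norms of $F_1$ and $H_1$ by at most $\sqrt\theta$. So

$$\mathbf E\{(F_1H+F_2H_1)I_{T=1}\}\le2\sqrt\theta .$$

The averages of $F_2$ and $H_2$ are functions of $(W_l)_{l\le0}$ and $(W_l)_{l\ge1}$ respectively. By the assumption on the marks,

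$$\mathbf E\{F_2H_2I_{T=1}\}\le\rho'\,\frac{\mathbf EF_2^2+\mathbf EH_2^2}2+\frac{|\mathbf EF_2|\,|\mathbf EH_2|}{\mathbf P\{T=1\}} .$$

Here $|\mathbf EF_2|=|\mathbf EF_1|\le\sqrt{\theta/\kappa'}$, the same bound holds for $H_2$, and $\mathbf P\{T=1\}\ge1-\theta/\kappa'$.

Adding the three bounds, we find

$$\mathbf EFH\le\frac{\rho'}{1-\theta}+2\sqrt\theta+\frac\theta{\kappa'-\theta},$$

which is less than $\rho$ for small $\theta$. $\square$

We fix this $\theta$ for the rest of the paper.

**End of the proof of part (iii).** Let $\kappa''>\kappa$, and choose $\rho'$ so that $\kappa'<\kappa''$. Take constant marks, and let $A$ be the event of a visit. For $n\le M$, the probability of a visit in $n$ steps is $p\sum_{u<n}\bar G(u)\le Cpn^{\kappa'}$, by (7). Given $n$, take $M$ so large that $pn^{\kappa''}\le1$. The hitting probability divided by $\min(1,pn^{\kappa''})$ is then at most $Cn^{\kappa'-\kappa''}$, which tends to zero. $\square$

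## 5. Proof of part (ii) of the Theorem.

We use two classical facts, both surveyed by Bradley (2005).

- If several independent sequences are combined into one, its maximal correlation is the largest of theirs (Csáki and Fischer, 1963).
- The maximal correlation of a Gaussian sequence equals the supremum taken over linear functions only (Kolmogorov and Rozanov, 1960).

The first assertion of the next lemma goes back to Helson and Szegő (1960).

**LEMMA 4.** *Let $(\xi_l)$ be the stationary sequence of jointly Gaussian standard normal variables with spectral density $w(z)=c_0|1-z|^{\gamma'-1}$ on the unit circle. Its maximal correlation is at most $\rho'$. The total variation distance between the laws of $(\xi_l)_{1\le l\le K}$ and $(\xi_l+\epsilon)_{1\le l\le K}$ is at most $C\epsilon K^{\gamma'/2}$.*

PROOF. Integrals are with respect to the uniform law on the circle. The covariance of a finite linear combination of the past with one of the future has the form $\int zP_1P_2w$. Here $P_1$ and $P_2$ are polynomials, and the two variances are $\int|P_1|^2w$ and $\int|P_2|^2w$.

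Write $w=w_0e^{i\psi}$, where $w_0=c_0(1-z)^{\gamma'-1}$ and $|\psi|\le\psi_0=(1-\gamma')\pi/2$. Since $w_0$ lies in the Hardy space $H^1$, we have $\int zP_1P_2w_0=0$. So the covariance is unchanged if $e^{i\psi}$ is replaced by $e^{i\psi}-\cos\psi_0$. This has modulus at most $\sin\psi_0=\rho'$, and the Cauchy–Schwarz inequality gives the first claim.

For a polynomial $P$ of degree less than $K$,

$$|P(1)|^2\le\int|P|^2w\ \int\Big|\sum_{j<K}z^j\Big|^2\frac1w\le CK^{\gamma'}\int|P|^2w .$$

In terms of the covariance matrix $\Sigma$ of $(\xi_1,\dots,\xi_K)$, this says that $\mathbf 1^{\mathsf T}\Sigma^{-1}\mathbf 1\le CK^{\gamma'}$. The Kullback–Leibler divergence between the two laws is $\epsilon^2\mathbf 1^{\mathsf T}\Sigma^{-1}\mathbf 1/2$. Pinsker's inequality gives the second claim. $\square$

**The family.** With $p$ as in (8), put

$$k=\lfloor p^{-1/d}\rfloor,\qquad N=k^d,\qquad h^d=p(1-p)^{N-1}.$$

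Then $h^d\asymp M^{-\kappa'}$ and $2^{-d}/e\le Nh^d<1$. Tile $[0,kh]^d$ by the $N$ cells $A_j=x_j+h[0,1]^d$. Fix a smooth function $\varphi$, not identically zero, with $0\le\varphi\le1$ and support in $(0,1)^d$. For $\omega\in\{0,1\}^N$, set

$$m_\omega(x)=\epsilon\sum_{j=1}^N\omega_j\,\varphi\Big(\frac{x-x_j}h\Big),\qquad\epsilon=c_1h^s .$$

For a small enough constant $c_1$, all these functions satisfy (D).

Take marks $W_l=(S_l,\xi_l)$, where $(\xi_l)$ is as in Lemma 4 and the $S_l$ are i.i.d. uniform on $[0,1]^d$, independent of $(\xi_l)$. Attach an independent copy of $\Xi$ to each cell. Let $(\eta_i)$ be a further independent sequence of i.i.d. standard normal variables.

If exactly one copy has a visit at time $i$, say copy $j$ with mark $(S,\xi)$, put

$$X_i=x_j+hS,\qquad Y_i=\varphi(S)(\epsilon\omega_j+\xi)+\sqrt{1-\varphi(S)^2}\ \eta_i .$$

Otherwise, draw $X_i$ afresh and uniformly from $[0,1]^d\setminus[0,kh]^d$, and put $Y_i=\eta_i$.

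Copy $j$ is the only visitor with probability $h^d$, so $X_i$ is uniform on $[0,1]^d$. The covariates do not involve the $\xi$'s or the $\eta$'s. Given all the other randomness, $Y_i-m_\omega(X_i)$ is standard normal, which gives (C). Finally, $Z_i$ is a fixed function of the values at time $i$ of independent stationary sequences. By Lemmas 3 and 4, each of these has maximal correlation at most $\rho$. So (A) holds at lag one, and hence at every lag.

**Two neighboring hypotheses.** In a given copy, the visits at times $1,\dots,n$ belong to clusters numbered $0,\dots,L$. Here $L$ is at most one plus the number of long gaps that start in $[1,n]$. By (8),

$$\mathbf E(L+1)\le2+np\,G_0(M)\le2+n/M. \tag{9}$$

Let $\omega$ and $\omega'$ differ only in coordinate $j$. Condition on all the randomness except the $\xi$'s of copy $j$. Under both hypotheses, the sample is then the same function of $(\epsilon\omega_j+\xi_l)_{0\le l\le L}$, with $\omega_j'$ in place of $\omega_j$ under the second. By Lemma 4, Jensen's inequality and (9), the two laws of the sample are at total variation distance at most

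$$C\epsilon\,(2+n/M)^{\gamma'/2},\qquad\text{where }\epsilon\asymp M^{-s\kappa'/d}.$$

Choose

$$M=\Big\lceil(\Lambda n)^{1/(1+2s\kappa'/(d\gamma'))}\Big\rceil$$

with a large constant $\Lambda$. For all large $n$, the distance is then at most $1/2$, and $\epsilon\asymp n^{-r'}$.

We finish with the argument of Assouad (1983). For any estimate,

$$\int_{A_j}|m_n-m_\omega|+\int_{A_j}|m_n-m_{\omega'}|\ge\epsilon h^d\int\varphi .$$

So the expected errors on $A_j$ under $\omega$ and under $\omega'$ add up to at least half of the right side. Averaging over $\omega$ and summing over $j$ gives

$$\max_\omega\mathbf E_\omega J_n\ge\frac14\,Nh^d\,\epsilon\int\varphi\ge c\,n^{-r'} .$$

Since $r'\to r$ as $\rho'\uparrow\rho$, part (ii) follows. $\square$

## 6. Proof of part (iv) of the Theorem.

Use the cells and the renewal processes of Section 5 with $M=n$, but let the marks be independent symmetric signs. If copy $j$ is the only visitor at time $i$, draw $X_i$ afresh and uniformly from $A_j$, and let $Y_i$ be the mark. Otherwise, draw $X_i$ as before and let $Y_i$ be a fresh sign. This sequence is in $\mathcal D$, with $m\equiv0$. The covariate $X_0$ is uniform, and $Y_0$ is independent of it.

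The number $n_j$ of sample points in $A_j$ has mean $nh^d\asymp n^a$. By (7), each gap exceeds $n$ with probability at least $cn^{-a}$. So $n_j$ is dominated by a geometric variable, and $\mathbf En_j^2\le Cn^{2a}$. By the Paley–Zygmund inequality, $n_j\ge nh^d/2$ with probability bounded away from zero.

By (9), the expected number of clusters involved is at most three. Markov's inequality now gives a constant $c_2>0$ such that, with probability at least $3c_2$, a single cluster supplies $\nu\ge cn^a$ of the points in $A_j$. Given the renewal processes, these points are i.i.d. uniform on $A_j$.

Let $x$ lie in the concentric cube of half the side of $A_j$. Consider the shells

$$2^{-l-1}h/4<\|y-x\|\le2^{-l}h/4,\qquad0\le l\le\frac{\log_2\nu}{2d}.$$

The expected number of cluster points in shell $l$ is at least $c\nu2^{-ld}\ge c\sqrt\nu$. By Chebyshev's inequality, with probability tending to one, every shell holds at least half its expected number. The cluster then contributes at least $c\nu h^{-d}\log\nu\ge cn\log n$ to $\sum_i\|x-X_i\|^{-d}$.

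Since each $X_i$ is uniform, the probability that some term of this sum exceeds $n^2$ is $O(1/n)$. The terms not exceeding $n^2$ have total expectation $O(n\log n)$. So, for large $C$, the whole sum is at most $Cn\log n$ with probability at least $1-c_2$.

Thus, for large $n$ and with probability at least $c_2$, one cluster receives a total weight of at least $c$ in $m_n^H(x)$. Given the covariates and the clusters, $m_n^H(x)$ is a weighted sum of independent signs, and its mean absolute value is at least the largest weight. Hence $\mathbf E|m_n^H(x)|\ge c$ on a set of volume $2^{-d}Nh^d\ge c$. $\square$

The sequence used here changes with $n$, although the law of a single pair does not. For independent pairs with that law, $\mathbf EJ_n\to0$ by Devroye, Györfi and Krzyżak (1998).

## 7. Extensions.

**Nearest neighbors.** Under (A) and (B), the distance from any $x\in[0,1]^d$ to the nearest of $X_1,\dots,X_n$ is $O(n^{-\kappa/d})$ in probability. To see this, take $q=1$, and let $\pi_k$ be the probability of missing a given ball in $k$ steps. For a ball about $x$ of radius $k^{-\kappa/d}$, part (iii) gives $\pi_k\le1-c$. By (A),

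$$\pi_{2k}\le\pi_k^2+\rho\,\pi_k(1-\pi_k).$$

So each doubling of the time multiplies the miss probability by at most $1-c(1-\rho)$. For noiseless data and Lipschitz $m$, the nearest neighbor estimate therefore has pointwise error $O(n^{-\kappa/d})$ in probability, without knowledge of $\rho$.

**Arbitrarily slow mixing.** Suppose that (B), (C) and (D) hold and that $\rho(q)\to0$, at any speed. Then part (i) applies with $\rho$ as small as we like and a suitable lag. Every exponent below Stone's can thus be attained.

**Errors that depend on past covariates.** Suppose that the conditioning in (C) is on $X_0$ only. First visits may then carry biased errors. With blocks of length $\ell=1$, however, no selection takes place, and (6) holds with $K=n$ and $Q_{\min}\ge ch^d$. This gives every exponent below $\gamma s/(2s+d)$, and part (ii) still applies. For this larger class we can only place the minimax exponent between $\gamma s/(2s+d)$ and $r$.

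We also do not know whether the factor $n^{o(1)}$ in the minimax rate can be removed, or whether one estimate without parameters can attain the exponent $r$ for all $\rho$ and $s$ at once.
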